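# Balanced Nullspaces Give Dimension-Free Minimum Frame Angles Under Invertible Linear Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Left multiplication by an invertible operator changes the angles of a frame but preserves its nullspace. We ask how large the minimum angle can be made, given only information about that nullspace. Let $\kappa$ be the largest ratio between the magnitudes of two nonzero entries of a null vector of minimal support. We prove that every real frame with no two parallel vectors is equivalent to a frame whose minimum angle satisfies $\sin\theta\ge 1/(8\kappa^2)$, whatever the dimension and the number of vectors. If the nonzero maximal minors differ in magnitude by at most a factor $\Delta$, we obtain $\sin\theta\ge 1/(\pi\Delta)$, which is optimal up to a constant. We also treat frames whose coordinates, in each basis drawn from the frame, are rational with a common denominator at most $q$. For these, a single operator places all frame vectors in the unit ball and gives every $k$ linearly independent ones a smallest singular value of at least $1/(3q^2k)$. The order $1/k$ is optimal. Passing to the canonical tight frame does not give dimension-free bounds.

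## I. Introduction

Frames with well separated vectors are used in coding, communication and sparse representation [2], [3]. Separation is measured by the minimum angle between the lines spanned by the frame vectors, or by its cosine, the coherence. In compressed sensing one also needs small sets of frame vectors to be well conditioned.

The systems $y=\Phi x$ and $Gy=G\Phi x$ have the same solutions when $G$ is invertible, although $\Phi$ and $G\Phi$ can have very different angles. Numerical methods for choosing $G$ appear in [4]–[6]. Sasmal, Theeda, Jampana and Sastry [1] gave a nullspace condition under which some $G$ strictly increases the minimum angle. Their condition does not say how large the angle becomes.

The equivalence class of a frame is determined by its nullspace. This leads to the question: "Which property of the nullspace guarantees an equivalent frame with a large minimum angle, in every dimension?" We show that it suffices for the minimal linear dependencies to have coefficients of comparable size. The relevant parameter is the circuit imbalance $\kappa$, which is studied in linear programming [7], [8] and is known to bound the number of nonparallel columns [9].

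The closest earlier result is due to Melo and Viviani [10]. Using Seymour's decomposition theorem, they showed that the columns of a totally unimodular matrix, if pairwise nonparallel, are minimal vectors of a positive definite form on the integer lattice. This gives an angle of at least $60^\circ$ when $\kappa=1$. Beyond that case, the bounds we know of decay with the dimension $m$. John's ellipsoid gives $\sin\theta\ge1/(\kappa\sqrt m)$. An integer matrix with all subdeterminants at most $\Delta$ in magnitude has $\sin\theta\ge 1/(m\Delta^2)$ without any transformation [11].

Our contributions are the following. The angle bounds assume that no two frame vectors are parallel.

- Every real frame has an equivalent frame with $\sin\theta\ge1/(8\kappa^2)$. The same operator bounds from below the volume of every independent set of columns (Theorem III.1).
- For frames with bounded denominators, one operator conditions all independent sets of $k$ columns, with optimal dependence on $k$ (Theorem III.4).
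- For frames whose nonzero maximal minors have ratio at most $\Delta$, the best guaranteed angle has order $1/\Delta$ (Theorem III.6 and Section IV).

## II. Basics of Frame Theory

### A. Frames

A frame for $\mathbb R^m$ is a real matrix $\Phi=[\phi_1,\dots,\phi_M]$ of rank $m$. When every two columns are linearly independent, $\theta(\Phi)$ denotes the least angle between the lines they span. The coherence is then $\mu(\Phi)=\cos\theta(\Phi)$.

An index set $I$ is *independent* if the columns of the submatrix $\Phi_I$ are linearly independent. It is a *basis* if also $|I|=m$. We write $\operatorname{vol}(\Phi_I)=\det(\Phi_I^T\Phi_I)^{1/2}$. Unmarked norms are Euclidean, and $\Pi_U$ is the orthogonal projection onto $U$. A *flat* is a subspace spanned by columns. The *quotient* of $\Phi$ by a flat $F$ is $\Pi_{F^\perp}\Phi$, regarded as a frame for $F^\perp$.

For weights $v\in\mathbb R^M_{\ge0}$, put
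$$Q_v=\sum_j v_j\phi_j\phi_j^T,\qquad |v|=\sum_jv_j,\qquad v^J=\prod_{j\in J}v_j .$$
If $Q_v$ is invertible, replacing $\Phi$ by $Q_v^{-1/2}\Phi$ makes $Q_v$ the identity. We call this *normalizing at $v$*. A quotient of a normalized frame is again normalized.

The next lemma reduces the search for one operator to a separate search for each $v$.

**Lemma II.1.** *Let $\mathcal X$ be a closed convex set of positive semidefinite matrices. Suppose that for every strictly positive $v$ there is $X\in\mathcal X$ with $\operatorname{Tr}(Q_vX)\le K|v|$. Then some $X\in\mathcal X$ satisfies $\phi_j^TX\phi_j\le K$ for all $j$.*

*Proof.* Let $C$ be the set of $u\in\mathbb R^M$ for which some $X\in\mathcal X$ has $\phi_j^TX\phi_j\le u_j$ for all $j$. This set is convex. It is closed because the columns span $\mathbb R^m$, so that a bound on $u$ bounds $X$.

If $(K,\dots,K)\notin C$, separation gives $v\ge0$ with $\inf_{u\in C}v^Tu>K|v|$. Since $C\subset\mathbb R^M_{\ge0}$, this remains true after adding a small positive number to each $v_j$. That contradicts the hypothesis. ∎

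Constraints of the form $\det(\Phi_I^TX\Phi_I)\ge\gamma>0$ are convex, since $\log\det$ is concave.

### B. Nullspace parameters

A nonzero $z\in\ker\Phi$ is *elementary* if its support is minimal under inclusion. The *circuit imbalance* $\kappa(\Phi)$ is the largest ratio $|z_i/z_j|$ over elementary $z$ and indices $i,j$ in its support. We set $\kappa=1$ if the nullspace is trivial.

By Cramer's rule, $\kappa$ is also the largest ratio $|\det\Phi_B|/|\det\Phi_{B'}|$ over bases that differ in at most one index. In particular, it does not increase in quotients. We write $\Delta(\Phi)$ for the largest such ratio over all pairs of bases, so that $\kappa\le\Delta$.

We say that $\Phi$ has *denominators at most $q$* if, for each basis $B$, there is a positive integer $d\le q$ such that $d\,\Phi_B^{-1}\Phi$ is integral. The columns then generate a lattice $\Lambda$.

All three notions are invariant under $\Phi\mapsto G\Phi$. An integer frame whose maximal minors are at most $D$ in magnitude has $\Delta\le D$ and denominators at most $D$.

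Finally, call a set $\mathcal A\subset\mathbb R^m$ containing the columns *$\lambda$-admissible* if the following holds for all flats $F'\subset F$, with $r=\dim(F/F')$:

> The volume of any basis of $F/F'$ formed by columns in $F$ is at most $\lambda^r$ times the volume of any basis of $F/F'$ formed by vectors of $\mathcal A\cap F$.

This property is preserved by invertible operators, by restricting $\Phi$ and $\mathcal A$ to a flat, and by passing to a quotient.

**Lemma II.2.**

*(a) The set of columns is $\kappa(\Phi)$-admissible.*

*(b) If $\Phi$ has denominators at most $q$, then $\Lambda$ is $q$-admissible. Moreover, every elementary vector is a multiple of an integer vector $z$ with $\|z\|_\infty\le q$.*

*Proof.* (a) Complete both bases of $F/F'$ to bases of $\mathbb R^m$, using the same columns to span $F'$ and the same columns to span $\mathbb R^m/F$. The two resulting bases are joined by at most $r$ single exchanges.

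(b) Complete the given columns to a basis $B$ in the same way. Vectors of $\Lambda$ have coordinates in $d^{-1}\mathbb Z$ with respect to $\Phi_B$. Hence a nonzero $r\times r$ determinant of such coordinates has magnitude at least $q^{-r}$, which proves admissibility.

The nullspace is rational, so an elementary vector can be scaled to have coprime integer entries $z_l$. Given $j$ in its support, extend the rest of the support to a basis. The coordinates of $\phi_j$ in that basis are $-z_l/z_j$. Thus $z_j$ divides $dz_l$ for every $l$, and therefore divides $d$. ∎

## III. Main Results

### A. Real frames

**Theorem III.1.** *Let $\Phi$ be a real frame with circuit imbalance $\kappa$. There is an invertible $G$ such that $\|G\phi_j\|\le1$ for all $j$ and*
$$\operatorname{vol}(G\Phi_I)\ge\frac{1}{(\sqrt{2e}\,\kappa)^{k}\sqrt{k!}} \tag{1}$$
*for every $k$ and every independent set $I$ of size $k$. In particular, if every two columns are linearly independent, then*
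$$\sin\theta(G\Phi)\ge\frac1{8\kappa^2}.$$

The independence of dimension comes from the following inequality. For $a\neq0$, define
$$c_v(a)=\inf\{y^TQ_vy:\ a^Ty=1\}.$$
When $Q_v$ is invertible, $c_v(a)=1/(a^TQ_v^{-1}a)$. For the incidence frame of a graph, this is an effective conductance.

**Lemma III.2.** *Let $\mathcal A$ be $\lambda$-admissible for $\Phi$. For all $v\ge0$ and all linearly independent $a_1,\dots,a_r\in\mathcal A$,*
$$\sum_{i=1}^r c_v(a_i)\le 2e\lambda^2|v|. \tag{2}$$

*Proof.* We use induction on $m$, the case $m=0$ being empty. By adding columns to the list, we may assume $r=m$. Put $K=2e\lambda^2$ and $f(v)=\sum_i c_v(a_i)$. Suppose that (2) fails at $v^0$.

*Step 1: extremal weights.* Each $c_v(a_i)$ is an infimum of linear functions of $v$, so $f$ is upper semicontinuous. Choose $v$ maximizing $f(v)-K|v|$ on the box $0\le v\le v^0$. Then $f(v)>K|v|$.

Let $F$ be the span of the columns of positive weight. If $a_i\notin F$, then $c_v(a_i)=0$. If $a_i\in F$, then $c_v(a_i)$ can be computed within $F$. So a proper flat $F$ would contradict the induction hypothesis.

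Hence $Q_v$ is invertible. We normalize at $v$ and transform $\mathcal A$ by the same operator, which leaves $f$ unchanged. Now $f(v)=\sum_l\|a_l\|^{-2}$. Any positive weight can be decreased within the box, so
$$\frac{\partial f}{\partial v_j}=\sum_{l=1}^m\frac{\langle a_l,\phi_j\rangle^2}{\|a_l\|^4}\ge K\qquad\text{whenever }v_j>0. \tag{3}$$

*Step 2: a short column.* Say that $a_i$ *occurs in* $\phi_j$ if its coefficient in the expansion of $\phi_j$ in the basis $a_1,\dots,a_m$ is nonzero. We claim that there are $i,j$ such that
$$v_j>0,\qquad a_i\text{ occurs in }\phi_j,\qquad \|\phi_j\|^2\le e\lambda^2\|a_i\|^2. \tag{4}$$

Suppose not, and let $B$ be a basis with $v^B>0$. The matrix expressing $\Phi_B$ in terms of the $a_i$ is nonsingular. A nonzero term of its determinant matches each $j\in B$ to a distinct $a_i$ occurring in $\phi_j$. Admissibility and Hadamard's inequality then give
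$$(\det\Phi_B)^2\le\lambda^{2m}\prod_i\|a_i\|^2\le e^{-m}\prod_{j\in B}\|\phi_j\|^2 .$$
Since $\sum_jv_j\|\phi_j\|^2=\operatorname{Tr}Q_v=m$, the Cauchy–Binet formula yields
$$1=\sum_Bv^B(\det\Phi_B)^2\le \frac{e^{-m}}{m!}\Big(\sum_jv_j\|\phi_j\|^2\Big)^m=\frac{m^m}{e^m\,m!}<1 .$$
This contradiction proves the claim.

*Step 3: passing to the quotient.* Take $i,j$ as in (4), and let $\Pi$ be the projection onto $\phi_j^\perp$. Since $a_i$ occurs in $\phi_j$, the vectors $\Pi a_l$ with $l\ne i$ are independent. The inequality $1/(s-t)\ge1/s+t/s^2$, valid for $0\le t<s$, gives
$$\frac1{\|\Pi a_l\|^2}\ge\frac1{\|a_l\|^2}+\frac{\langle a_l,\phi_j\rangle^2}{\|a_l\|^4\|\phi_j\|^2}\qquad(l\ne i).$$
For $l=i$, the expression on the right is at most $2/\|a_i\|^2$. Summing over $l\ne i$ and using (3) and (4), we obtain
$$\sum_{l\ne i}\frac1{\|\Pi a_l\|^2}\ge f(v)+\frac K{\|\phi_j\|^2}-\frac2{\|a_i\|^2}\ge f(v)>K|v|.$$
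The quotient frame $\Pi\Phi$ is normalized at $v$ and has dimension $m-1$. This contradicts the induction hypothesis. ∎

Cauchy–Binet estimates like the one in Step 2 are standard. Matoušek [12] applies one after selecting a single scale, which costs a logarithm of the dimension. Steps 1 and 3 avoid selecting a scale.

*Proof of Theorem III.1.* Fix $v>0$ and normalize at $v$. We construct $X\succeq0$ with
$$\operatorname{Tr}X\le2e\kappa^2|v|,\qquad \det(\Phi_I^TX\Phi_I)\ge\frac1{|I|!}\quad\text{for all independent }I. \tag{5}$$

Start with $U_0=\{0\}$. At step $s$, consider the pairs $(J,i)$, with $i\notin J$, for which the columns indexed by $J\cup\{i\}$ are independent modulo $U_{s-1}$. The set $J$ may be empty. Choose a pair $(J_s,i_s)$ maximizing
$$\frac1{(|J|+1)\operatorname{dist}(\phi_i,\operatorname{span}\Phi_J)^2},$$
and call the maximum $t_s$. Let $U_s$ be spanned by $U_{s-1}$ and the chosen columns. The process ends at some $U_p=\mathbb R^m$.

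The family of candidate pairs shrinks at each step, so $t_1\ge\dots\ge t_p>0$. With $t_{p+1}=0$, set
$$X=\sum_{s=1}^p(t_s-t_{s+1})\Pi_{U_s}.$$

To bound the trace, let $F_0$ be spanned by the columns in $J_1\cup\dots\cup J_p$. Then
$$\operatorname{Tr}X=\sum_st_s(|J_s|+1)=\sum_s\operatorname{dist}(\phi_{i_s},\operatorname{span}\Phi_{J_s})^{-2}\le\sum_s\operatorname{dist}(\phi_{i_s},F_0)^{-2}.$$
All the chosen columns together form a basis, so the $\phi_{i_s}$ are independent in the quotient by $F_0$. Lemmas II.2(a) and III.2, applied in that quotient, bound the last sum by $2e\kappa^2|v|$.

Now let $I$ be independent of size $k$, and put $F=\operatorname{span}\Phi_I$. For $1\le l\le k$, let $s_l$ be the first step at which $\dim(F\cap U_s)\ge l$. We have
$$X\succeq\sum_s(t_s-t_{s+1})\Pi_{F\cap U_s}.$$
The eigenvalues of the right side on $F$ are $t_{s_1},\dots,t_{s_k}$. Therefore
$$\det(\Phi_I^TX\Phi_I)\ge\operatorname{vol}(\Phi_I)^2\prod_{l=1}^kt_{s_l}. \tag{6}$$

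Put $W_r=U_{s_{k-r+1}-1}$ for $1\le r\le k$. Then $W_1\supset\dots\supset W_k$. Also $\dim(F\cap W_r)\le k-r$, so $\Phi_I$ has rank at least $r$ modulo $W_r$.

We can thus order $I$ as $j_1,\dots,j_k$ so that the first $r$ columns are independent modulo $W_r$. Indeed, the first $r-1$ remain independent modulo the smaller space $W_r$, and the rank bound supplies one more.

The pair $(\{j_1,\dots,j_{r-1}\},j_r)$ was therefore a candidate at step $s_{k-r+1}$. Hence
$$\operatorname{dist}\big(\phi_{j_r},\operatorname{span}(\phi_{j_1},\dots,\phi_{j_{r-1}})\big)^2\ge\frac1{r\,t_{s_{k-r+1}}}.$$
The product of these squared distances is $\operatorname{vol}(\Phi_I)^2$. Together with (6), this proves (5).

Return to the original coordinates, where the trace in (5) reads $\operatorname{Tr}(Q_vX)$. Lemma II.1 gives one $X$ satisfying all the determinant bounds, with $\phi_j^TX\phi_j\le2e\kappa^2$ for every $j$. The bound for $k=m$ shows that $X$ is positive definite. Thus $G=(X/(2e\kappa^2))^{1/2}$ satisfies (1).

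For two vectors in the unit ball, the sine of their angle is at least the area they span. The angle bound follows from $2\sqrt2\,e<8$. ∎

Rescaling columns does not change angles, so the columns may first be rescaled to reduce $\kappa$.

The operators in [1] are required to give all frame vectors the same length. Part (a) below shows that $\kappa$ measures, within an absolute constant, how nearly this can be done in all quotients. Part (b) prescribes the lengths exactly on one basis.

**Corollary III.3.**

*(a) Let $D$ be the infimum of the numbers $L$ such that every quotient of $\Phi$ has an equivalent frame whose nonzero vectors have lengths in $[1/L,1]$. Then $\kappa\le D\le\sqrt{2e}\,\kappa$.*

*(b) Let $A$ be a real matrix with $m$ columns, and let $\kappa=\kappa([I_m,A^T])$. There are unit vectors $u_1,\dots,u_m$ with $\|\sum_iA_{ji}u_i\|\le\sqrt{2e}\,\kappa$ for every row $j$.*

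*Proof.* (a) The upper bound is (1) with $k=1$. For the lower bound, take an elementary $z$ and distinct $i,j$ in its support. In the quotient by the other columns of the support, the images of $\phi_i$ and $\phi_j$ are nonzero and parallel, with length ratio $|z_j/z_i|$.

(b) Take $\Phi=[I_m,A^T]$ and $\mathcal X=\{X\succeq0:X_{ii}=1\text{ for all }i\}$. For $v>0$, semidefinite duality [13] gives
$$\min_{X\in\mathcal X}\operatorname{Tr}(Q_vX)=\max\Big\{\sum_iz_i:\ \operatorname{diag}(z)\preceq Q_v\Big\},$$
since both programs are strictly feasible. Given a feasible $z$, pass to the quotient by the coordinate vectors $e_i$ with $z_i\le0$. There each remaining $e_i$ has $c_v(e_i)\ge z_i$. Lemma III.2 gives $\sum_i z_i\le2e\kappa^2|v|$. Now apply Lemma II.1 and take $u_i=X^{1/2}e_i$. ∎

In particular, an integer matrix with all subdeterminants at most $\Delta$ in magnitude has vector discrepancy at most $\sqrt{2e}\,\Delta$. The bound in [12] uses the smaller quantity $\max|\det A'|^{1/k}$, taken over all $k$ and all $k\times k$ submatrices $A'$, but carries a factor $\sqrt{\log m}$.

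### B. Frames with bounded denominators

For large $k$, the singular value bounds implied by (1) are very weak. Bounded denominators give the optimal order in $k$.

**Theorem III.4.** *Let $\Phi$ have denominators at most $q$. There is an invertible $G$, with $\|G\phi_j\|\le1$ for all $j$, such that*
$$\|G\Phi x\|\ge\frac{\|x\|_\infty}{\sqrt{2e}\,q^2\sqrt k}\ge\frac{\|x\|}{\sqrt{2e}\,q^2k} \tag{7}$$
*for every $k$ and every $x$ supported on an independent set of size $k$. Moreover, $\|Gb\|\ge1/(\sqrt{2e}\,q)$ for every nonzero $b\in\Lambda$.*

*Proof.* Fix $v>0$ and normalize at $v$. Define
$$U_t=\operatorname{span}\{b\in\Lambda\setminus\{0\}:\ \|b\|^{-2}>t\},\qquad X=\int_0^\infty\Pi_{U_t}\,dt .$$
Let $a_1,\dots,a_m$ be independent vectors attaining the successive minima of $\Lambda$. By Lemmas II.2(b) and III.2,
$$\operatorname{Tr}X=\sum_i\|a_i\|^{-2}\le2eq^2|v|.$$
A nonzero $b\in\Lambda$ lies in $U_t$ for all $t<\|b\|^{-2}$. Hence $b^TXb\ge1$.

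Let $I$ be independent of size $k$, and put $F=\operatorname{span}\Phi_I$. We first show that there is a finite decomposition
$$\Pi_F=\sum_Jw_J\,b_Jb_J^T,\qquad b_J=\Phi_I\beta_J, \tag{8}$$
where $w_J>0$ and each $\beta_J$ is a nonzero integer vector with $\|\beta_J\|_\infty\le q$.

Let the columns of $N$ be an orthonormal basis of $F^\perp$. For each index set $J$ of size $m-k+1$, define $h_J\in\mathbb R^m$ by
$$\langle h_J,a\rangle=\det\big([a,N]^T\Phi_J\big)\qquad(a\in\mathbb R^m).$$
The determinant vanishes when $a\in F^\perp$ and when $a$ is orthogonal to the columns of $\Phi_J$. So $h_J\in F\cap\operatorname{span}\Phi_J$. For $a\in F$, Cauchy–Binet gives
$$\sum_Jv^J\langle h_J,a\rangle^2=\det\big([a,N]^T[a,N]\big)=\|a\|^2.$$
Thus $\Pi_F=\sum_Jv^Jh_Jh_J^T$.

Suppose $h_J\ne0$. Then $J$ is independent and $N^T\Phi_J$ has rank $m-k$, so $F\cap\operatorname{span}\Phi_J$ is a line. If $I$ and $J$ share an index, that column spans the line. Otherwise $\Phi_{I\cup J}$ has a one-dimensional nullspace, spanned by an elementary vector $z$, and $\Phi_Iz_I$ spans the line. Lemma II.2(b) now gives (8).

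Taking traces in (8) gives $\sum_Jw_J\|b_J\|^2=k$. For $a=\Phi_Ix$, it also gives $x=\sum_Jw_J\langle b_J,a\rangle\beta_J$. By Cauchy–Schwarz,
$$\|x\|_\infty^2\le q^2k\sum_Jw_J\frac{\langle b_J,a\rangle^2}{\|b_J\|^2}.$$
Each $b_J$ belongs to $\Lambda$, and hence to $U_t$ for $t<\|b_J\|^{-2}$. Using (8) once more,
$$\sum_Jw_J\frac{\langle b_J,a\rangle^2}{\|b_J\|^2}\le\int_0^\infty\sum_Jw_J\langle b_J,\Pi_{U_t}a\rangle^2\,dt\le\int_0^\infty\|\Pi_{U_t}a\|^2\,dt=a^TXa .$$

We have proved $x^T\Phi_I^TX\Phi_Ix\ge\|x\|_\infty^2/(q^2k)$. These constraints, together with the constraints $b^TXb\ge1$, are linear in $X$. By Lemma II.1, one $X$ satisfies all of them with $\phi_j^TX\phi_j\le2eq^2$ for every $j$. It is positive definite by the case $k=m$. Take $G=(X/(2eq^2))^{1/2}$. ∎

For these frames, uniqueness of sparse representations therefore implies a stability bound that does not involve $m$ or $M$.

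**Corollary III.5.** *Let $\Phi$ have denominators at most $q$, and suppose that every set of at most $2k$ columns is independent. With $G$ as in Theorem III.4, all $k$-sparse vectors $x,x'$ satisfy*
$$\|x-x'\|_\infty\le4q^2\sqrt k\,\|G\Phi x-G\Phi x'\|.$$

*Proof.* Apply (7) to $x-x'$, and use $2\sqrt e<4$. ∎

### C. Frames with comparable minors

When all nonzero maximal minors are comparable, we obtain the optimal order for the angle. The proof uses a random point of a zonotope. It was suggested by the fact that zonotopes of unimodular systems tile space [14], although no tiling is needed here.

**Theorem III.6.** *Let $\Phi$ be a real frame with $\Delta(\Phi)\le\Delta$. There is an invertible $G$ such that $\|G\phi_j\|\le1$ for all $j$ and $\operatorname{vol}(G\Phi_I)\ge3^{-|I|}/\Delta$ for every independent $I$. If every two columns are linearly independent, the same $G$ satisfies*
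$$\sin\theta(G\Phi)\ge\frac1{\pi\Delta}.$$

*Proof.* Fix $v>0$ and normalize at $v$. Let $d_-$ and $d_+$ be the least and greatest values of $|\det\Phi_B|$ over bases $B$. Let $y$ be uniformly distributed on
$$Z=\Big\{\sum_jv_js_j\phi_j:\ |s_j|\le\tfrac12\Big\},$$
and put $X=\mathbb E\,yy^T$. The matrix with columns $\sqrt{v_j}\,\phi_j$ has orthonormal rows. Hence $\|y\|^2\le|v|/4$, and so $\operatorname{Tr}X\le|v|/4$.

The volume of a sum of segments is the sum of the absolute determinants of all bases formed by the segments [15]. Since $\sum_Bv^B(\det\Phi_B)^2=1$,
$$\operatorname{vol}_m(Z)=\sum_Bv^B|\det\Phi_B|\ge1/d_+ .$$

Let $I$ be independent of size $k$, with span $F$ and volume $\nu$. For $|J|=m-k$, put $\delta_J=|\det[\Phi_I,\Phi_J]|/\nu$. These are the magnitudes of the maximal minors of the quotient by $F$, so $\sum_Jv^J\delta_J^2=1$. Each nonzero $\delta_J$ is at least $d_-/\nu$. Hence
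$$\operatorname{vol}_{m-k}(\Pi_{F^\perp}Z)=\sum_Jv^J\delta_J\le\nu/d_- .$$

A section of $Z$ parallel to $F^\perp$ has volume at most that of this projection. So $\Pi_Fy$ has density at most $\nu d_+/d_-\le\nu\Delta$. The map $w\mapsto\Phi_I^Tw$ from $F$ to $\mathbb R^k$ has Jacobian $\nu$. Thus $\Phi_I^Ty$ is a centered random vector with density at most $\Delta$ and covariance $\Phi_I^TX\Phi_I$.

Its differential entropy is at least $-\log\Delta$, and at most that of a Gaussian vector with the same covariance. Therefore
$$\det(\Phi_I^TX\Phi_I)\ge(2\pi e)^{-k}\Delta^{-2}. \tag{9}$$

For $k=2$, apply an area-preserving linear map that makes the covariance $\sigma^2I_2$. Among planar densities bounded by $\Delta$, the second moment is least for the uniform density on the centered disc of area $1/\Delta$. This gives $2\sigma^2\ge1/(2\pi\Delta)$, that is,
$$\det(\Phi_I^TX\Phi_I)\ge(4\pi\Delta)^{-2}\qquad(|I|=2). \tag{10}$$

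By Lemma II.1, one $X$ satisfies (9) and (10) with $\phi_j^TX\phi_j\le1/4$ for every $j$. Take $G=2X^{1/2}$, which is invertible by the case $k=m$. The volume bound follows from $\sqrt{2/(\pi e)}>1/3$, and the angle bound follows from (10). ∎

## IV. Numerical Observations

The examples in this section are evaluated in closed form.

*The order $1/\Delta$ is optimal.* For an integer $\Delta\ge3$, consider the four vectors
$$(1,0),\quad(1,1),\quad(1,\Delta-1),\quad(1,\Delta).$$
Their $2\times2$ minors have magnitudes between $1$ and $\Delta$. In every equivalent frame, invariance of the cross ratio gives
$$\frac{\sin\theta_{12}\,\sin\theta_{34}}{\sin\theta_{13}\,\sin\theta_{24}}=\frac1{(\Delta-1)^2}.$$
Hence $\sin\theta(G\Phi)\le1/(\Delta-1)$ for all invertible $G$. Adding new coordinate vectors gives the same example in every dimension $m\ge2$. So Theorem III.6 is sharp within a factor that tends to $\pi$.

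*The dependence on $k$ in (7) is optimal.* Take the frame $\{e_a-e_b:1\le a<b\le2h\}$ for the sum-zero subspace of $\mathbb R^{2h}$. It has $q=1$. Let $G$ be any operator that maps it into the unit ball.

Split the indices into $h$ pairs, and orient each pair at random. Averaging shows that some orientation $(a_s,b_s)$ satisfies
$$\Big\|\frac1h\sum_{s=1}^hG(e_{b_s}-e_{a_s})\Big\|^2\le\frac1h .$$
The $k=2h-1$ edges of the path $a_1,\dots,a_h,b_1,\dots,b_h$ are independent. Give its $r$th edge, directed along the path, the coefficient $x_r=\min(r,2h-r)/h$. Then $G\Phi x$ is the vector displayed above, while $\|x\|_\infty=1$ and $\|x\|^2\ge2h/3$. Therefore
$$\|G\Phi x\|\le\sqrt{\frac2{k+1}}\,\|x\|_\infty,\qquad\|G\Phi x\|\le\frac{\sqrt6}{k+1}\,\|x\|.$$

*Tight frames do not suffice.* The canonical tight frame $(\Phi\Phi^T)^{-1/2}\Phi$ is the equivalent frame whose Gram matrix is closest to the identity in Frobenius norm.

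Let $\Phi$ be the oriented incidence frame of the complete bipartite graph $K_{2,n}$, and let $a,b$ be the vertices on the side of size two. Here $m=n+1$ and $\kappa=\Delta=1$. By symmetry, all vectors of the canonical tight frame have squared length $m/(2n)$.

The two edges at any other vertex differ by $e_a-e_b$, which is a Laplacian eigenvector with eigenvalue $n$. Its image has squared length $2/n$. The images of those two edges therefore meet at the angle $2\arcsin(m^{-1/2})$. Table I compares this with our guarantee. The untransformed frame has minimum angle $60^\circ$.

**Table I.** Angles for the incidence frame of $K_{2,m-1}$.

| $m$ | Canonical tight frame | Guarantee of Theorem III.6 |
|---|---|---|
| $10^2$ | $11.48^\circ$ | $18.56^\circ$ |
| $10^4$ | $1.15^\circ$ | $18.56^\circ$ |
| $10^6$ | $0.11^\circ$ | $18.56^\circ$ |

This tight frame has equal norms, so it is also in John's position. The factor $\sqrt m$ lost by that normalization is therefore real.

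## V. Concluding Remarks

We have shown that a frame with no parallel vectors and with balanced minimal dependencies has an equivalent frame whose minimum angle does not decay with the dimension. With bounded denominators, one operator also conditions every independent set of columns at the optimal rate in its size.

For the angle bounds, a suitable operator can be found by semidefinite programming with $O(M^2)$ constraints. One maximizes $s$ subject to $X\succeq0$, $\phi_j^TX\phi_j\le1$ for all $j$, and $\det(\Phi_I^TX\Phi_I)^{1/2}\ge s$ for all pairs $I$. A singular solution can be made positive definite with arbitrarily small loss.

The results bound the coherence away from $1$, but they do not make it close to $0$. We also give no bound on the condition number of $G$, so the error in Corollary III.5 is measured after $G$ is applied.

Two questions remain open. For general real frames, the best guaranteed angle has order between $\kappa^{-2}$ and $\kappa^{-1}$, and we have not determined it. We also do not know whether a bound like (7), polynomial in $k$ and $\kappa$, holds without an assumption on denominators.
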